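# The Efficient Frontier between Out-of-Sample Utility Mean and Tail Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who estimates a mean-variance portfolio cares about its average out-of-sample utility and about the probability that this utility falls below a floor. We determine the best tradeoff between the two over all portfolio rules. Returns are iid Gaussian with unknown mean and covariance, there is a risk-free asset, and the ratio of assets to observations tends to $\rho\in(0,1)$. Each rule is judged in its worst market with a given maximum Sharpe ratio $\theta$. Fix a positive floor, and a continuous attainable mean target, at or above the floor, on a compact interval of Sharpe ratios. We find the exact optimal exponential rate of the shortfall probability among rules that meet the target. A feasible, closed-form shrinkage of the sample mean-variance portfolio attains this rate for all $\theta$ at once. The result does not extend to all negative floors: when $\theta^4\le\rho$ and the floor is low enough, screening the sample for spurious near-arbitrage beats every shrinkage rule with the same mean target at $\theta$.

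*Keywords:* parameter uncertainty, tail risk, shrinkage, large deviations, minimax.

*JEL Classification:* G11, C44

## 1 Introduction

How much average performance must an investor give up to make a bad estimate unlikely? The out-of-sample utility (OOSU) of an estimated Markowitz (1952) portfolio depends on the sample, so it is random. Kan and Zhou (2007) choose a shrinkage intensity to maximize its mean. Lassance, Martín-Utrera, and Simaan (2022) show that its dispersion is large, and they trace an efficient frontier between OOSU mean and OOSU risk. Their robustness measure converges to a Value-at-Risk of OOSU.

That frontier is drawn within a one-parameter family of portfolios. It leaves open whether covariance shrinkage, factor models, weight constraints, or some other use of the data could deliver the same mean with less risk. This manuscript determines the frontier over all rules.

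We measure risk by the probability that OOSU falls to a floor $u$ or below. With $N$ assets and $T$ observations, $N/T\to\rho\in(0,1)$, this probability can decay exponentially in $T$, and we study the rate. This is the scale on which risk changes the portfolio at first order, since at a fixed confidence level the risk penalty of a shrinkage portfolio is only of order $T^{-1/2}$. We assume iid Gaussian returns and a risk-free asset. Both the mean and the shortfall probability are evaluated in the worst market with a given maximum Sharpe ratio.

We make three contributions. First, we solve the frontier problem for positive floors (Proposition 2). The investor sets a continuous mean target on a compact interval of Sharpe ratios, anywhere between the floor and the largest attainable mean. We give the best shortfall rate among all rules that meet the target. An optimal rule scales the sample mean-variance portfolio by the larger of two explicit numbers, one set by the floor and one by the target. It does not use the true Sharpe ratio.

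Second, we show that the tradeoff is unavoidable (Corollary 1). Suppose a rule has the largest attainable mean at every Sharpe ratio from the one at which a positive floor becomes attainable up to the true one. Then its worst-case shortfall probability is exponentially larger than that of the safest rule.

Third, we show that shrinkage is not always enough (Proposition 3). If $\theta^4\le\rho$ and the floor is sufficiently negative, a simple screen on a subset of the assets improves the shortfall rate of the best shrinkage rule, with the same mean target at $\theta$.

The main difficulty is the lower bound on risk. A general rule may recognize a dangerous sample and reduce its exposure only then, as the rule in Proposition 3 does. For positive floors we prove that such recognition cannot help. We construct two families of markets such that a typical sample from the first looks like the most dangerous sample from the second. We also arrange that every change of portfolio that helps in the first family hurts in the second.

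## 2 Literature review

The closest work is Lassance et al. (2022), who introduce the tradeoff we study. They combine the sample mean-variance and sample global-minimum-variance portfolios under full investment. We use the setting of Kan and Zhou (2007), in which shrinkage is toward cash. Kan, Wang, and Zhou (2022) and Kan, Wang, and Zheng (2024) derive exact distributions of out-of-sample performance. Proposition 1 is a calculation of the same kind, and we use it as a tool.

Optimality over all procedures has been studied for average performance by Da, Nagel, and Xiu (2024) in arbitrage pricing, and by Dicker (2016) and Mourtada (2022) in regression. Stutzer (2000) and Pham (2003) use large-deviation criteria for portfolios when the return distribution is known. Van Parys, Mohajerin Esfahani, and Kuhn (2021) find optimal data-driven decisions under an exponential bound on out-of-sample disappointment, with the dimension held fixed. Zhu and Lu (2026) and Bartolucci et al. (2026) study high-dimensional large deviations of particular regression estimators. These papers do not determine a mean and tail-risk frontier over all rules in proportional dimension.

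Our proof uses two classical ideas. One is the change-of-measure lower bound of Bahadur (1960). The other is the Hunt–Stein reduction, which fails for the full linear group (James and Stein, 1961) but holds for the triangular group. Giri, Kiefer, and Stein (1963) use the latter, with a prior on how the signal is spread over ordered coordinates, to study Hotelling's test. The new step here is the matched pair of such priors in Lemma A.5.

## 3 Portfolio rules and out-of-sample utility

**Assumption 1.** *Excess returns $x_1,\dots,x_T\in\mathbb R^N$ are iid $\mathcal N(\mu,\Sigma)$, with $\mu$ and $\Sigma\succ0$ unknown.*

**Assumption 2.** *$T\to\infty$ and $N/T\to\rho\in(0,1)$.*

Wealth not held in risky assets earns the risk-free rate. The OOSU of weights $w$ is
$$U(w)=w^\top\mu-\tfrac12w^\top\Sigma w .$$
Risk aversion is one. For risk aversion $\gamma$, divide weights and utilities by $\gamma$. Cash has utility zero.

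Let $\mathcal M(\theta)$ be the set of markets $(\mu,\Sigma)$ with $\mu^\top\Sigma^{-1}\mu=\theta^2$. A *rule* is any sequence of measurable, possibly randomized, maps from samples to weights. A rule may be designed for a particular $\theta$, so our lower bounds also cover oracle shrinkage intensities.

Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance matrix, with divisor $T$. Put
$$\hat\theta^2=\hat\mu^\top\hat\Sigma^{-1}\hat\mu,\qquad \hat r=\frac{\hat\theta^2}{1+\hat\theta^2}.$$
A *shrinkage rule* holds
$$\hat w(c)=\frac{c}{\hat\theta^2}\,\hat\Sigma^{-1}\hat\mu, \tag{1}$$
where the exposure $c$ is a function of $\hat r$. The usual shrinkage intensity is $\kappa=c/\hat\theta^2$.

## 4 The tail of out-of-sample utility

Write $w=\hat\Sigma^{-1}\hat\mu$ and define
$$\hat S=\frac{w^\top\mu}{\sqrt{w^\top\Sigma w}},\qquad \hat n=\frac{w^\top\hat\mu}{\sqrt{\hat r\,w^\top\Sigma w}}.$$
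Thus $\hat S$ is the out-of-sample Sharpe ratio, and a small $\hat n$ means that the sample understates the portfolio's volatility. The OOSU of (1) is $U_c(\hat r,\hat n,\hat S)$, where
$$U_c(r,n,S)=\sigma S-\tfrac12\sigma^2,\qquad \sigma=\frac{c}{n\sqrt r}. \tag{2}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $\theta>0$. In every market in $\mathcal M(\theta)$, the density of $(\hat r,\hat n,\hat S)$ on $(0,1)\times(0,\infty)\times(-\theta,\theta)$ is proportional to*
$$r^{\frac N2-1}(1-r)^{\frac{T-N}2-1}\,n^{T-N}\Big(1-\frac{S^2}{\theta^2}\Big)^{\frac{N-3}2}e^{-\frac T2\left[(n-S\sqrt r)^2+\theta^2(1-r)\right]}. \tag{3}$$
*These laws satisfy a large deviation principle at speed $T$ with the good rate function $I_\theta$ given by*
$$2I_\theta=(n-S\sqrt r)^2+\theta^2(1-r)-(1-\rho)-(1-\rho)\log\frac{n^2(1-r)}{(1-\rho)^2}-\rho\log\frac{r(1-S^2/\theta^2)}{\rho}. \tag{4}$$
*Its only zero is the typical point*
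$$r_\theta=\frac{\theta^2+\rho}{1+\theta^2},\qquad n_\theta=\sqrt{(1-\rho)(1+\theta^2)},\qquad S_\theta=\theta^2\sqrt{\frac{1-\rho}{\theta^2+\rho}}.$$

At the typical point,
$$U_c=u^\star(\theta)\Big[1-\Big(1-\frac{c}{c_E(\theta)}\Big)^2\Big],\qquad c_E(\theta)=(1-\rho)\theta^2,\qquad u^\star(\theta)=\frac{(1-\rho)\theta^4}{2(\theta^2+\rho)}. \tag{5}$$
The exposure $c_E$ is the limit of the Kan–Zhou rule, and $u^\star$ is its limiting mean. No rule has a larger limiting mean throughout $\mathcal M(\theta)$, as we note after the proof of Proposition 2.

## 5 The efficient frontier over all rules

### 5.1 Mean targets and shortfall rates

Fix a floor $u>0$. A *target* consists of a compact interval $\Theta\subset(0,\infty)$ and a continuous function $\bar u$ on $\Theta$ with $u\le\bar u\le u^\star$. The interval may be a single point or empty. A rule *meets the target* if
$$\liminf_{T\to\infty}\ \inf_{\mathcal M(\vartheta)}\mathbb E[U(\hat w)]\ \ge\ \bar u(\vartheta)\qquad\text{for every }\vartheta\in\Theta. \tag{6}$$
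Its *shortfall rate* at $\theta$ is
$$\mathcal R(\hat w;\theta)=\limsup_{T\to\infty}\ -\frac1T\log\ \sup_{\mathcal M(\theta)}\mathbb P\big(U(\hat w)\le u\big).$$
A larger rate means less risk. We do not require $\theta\in\Theta$.

### 5.2 The optimal robust portfolio

The floor and the target each determine an exposure:
$$c_F(r)=ru+\sqrt{r^2u^2+2(1-\rho)ru},\qquad c_M(\vartheta)=c_E(\vartheta)\Big(1-\sqrt{1-\bar u(\vartheta)/u^\star(\vartheta)}\Big). \tag{7}$$
By (5), $c_M$ is the smallest exposure that meets the target. Let $\hat\vartheta$ be the point of $\Theta$ for which $r_{\hat\vartheta}$ is closest to $\hat r$. The *robust rule* is $\hat w_R=\hat w(c_R)$, where
$$c_R=\begin{cases}\max\{c_F(\hat r),\,c_M(\hat\vartheta)\}&\text{if }|\hat r-r_{\hat\vartheta}|\le T^{-1/4},\\ c_F(\hat r)&\text{otherwise, or if }\Theta=\emptyset.\end{cases} \tag{8}$$

Define
$$J(\theta)=\min_{r,\,n,\ S\le\sqrt{2u}}I_\theta(r,n,S),\qquad \Lambda(\theta,r,c)=\min_{n,S:\ U_c(r,n,S)\le u}I_\theta(r,n,S),$$
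and
$$E(\theta)=\min\Big\{J(\theta),\ \min_{\vartheta\in\Theta}\Lambda\big(\theta,\,r_\vartheta,\,\max\{c_F(r_\vartheta),c_M(\vartheta)\}\big)\Big\}. \tag{9}$$
The next proposition is our main result.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Fix a floor $u>0$ and a target $(\Theta,\bar u)$. Then:*

1. *The robust rule meets the target. For every $\theta>0$, its shortfall probability is $\exp(-TE(\theta)+o(T))$ in every market in $\mathcal M(\theta)$.*
2. *Every rule that meets the target has $\mathcal R(\hat w;\theta)\le E(\theta)$ for every $\theta>0$.*

As the target varies, (9) traces the efficient frontier. With no target, the optimal rate is $J(\theta)$, which is positive exactly when $u<u^\star(\theta)$.

The proposition also has a Value-at-Risk reading. If $0<\epsilon<E(\theta)$, the robust rule eventually keeps OOSU above $u$ with probability at least $1-e^{-\epsilon T}$ throughout $\mathcal M(\theta)$. If $\epsilon>E(\theta)$, no rule that meets the target does so.

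The exposure $c_F(r_\vartheta)$ increases with $u$ and equals $c_E(\vartheta)$ at $u=u^\star(\vartheta)$. On $\Theta$, the robust rule therefore shrinks at least as much as the Kan–Zhou rule in the limit. Lassance et al. (2022) find the same ordering for their criterion. Proposition 2 shows that this extra shrinkage is all that can be done for the worst-case shortfall rate.

**Corollary 1.** *Let $0<u<u^\star(\theta)$, and let $\theta_u$ solve $u^\star(\theta_u)=u$. If $\Theta\supseteq[\theta_u,\theta]$ and $\bar u=u^\star$, then $0<E(\theta)<J(\theta)$.*

An investor who does not know the Sharpe ratio and insists on the largest mean over this range must therefore accept exponentially more shortfall risk, whatever method she uses.

### 5.3 Negative floors and spurious near-arbitrage

The worst-case problem is unchanged by linear recombinations of the assets, and shrinkage rules respect this symmetry. The next result shows that symmetry alone does not make them optimal.

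**Proposition 3.** *Let Assumptions 1 and 2 hold. Let $0<\theta^4\le\rho$, $\Theta=\{\theta\}$, and $0<\bar u\le u^\star(\theta)$. There is a rule satisfying (6) whose shortfall rate at $\theta$, for every sufficiently negative floor, strictly exceeds the supremum of the rates of all shrinkage rules satisfying (6).*

Very large losses come from samples in which some portfolio looks almost riskless by chance. That portfolio absorbs much of the in-sample fit, so a subset of the assets shows a lower Sharpe ratio than pure noise would typically produce. The rule in Proposition 3 holds cash when it sees this pattern.

## 6 Conclusion

For Gaussian returns, a risk-free asset, and positive floors, we have found the worst-case frontier between OOSU mean and the shortfall rate over all portfolio rules. A closed-form shrinkage rule attains it. For deep losses, other features of the sample can carry useful information. We do not determine the frontier for nonpositive floors, or for fully invested portfolios with an estimated minimum-variance component.

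## References

Bahadur, R. R., 1960. On the asymptotic efficiency of tests and estimates. Sankhyā 22, 229–252.

Bartolucci, S., Caccioli, F., Caravelli, F., Vivo, P., 2026. Large deviations for linear regressions. arXiv:2609.03111.

Bondar, J. V., Milnes, P., 1981. Amenability: A survey for statistical applications of Hunt–Stein and related conditions on groups. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 57, 103–128.

Da, R., Nagel, S., Xiu, D., 2024. The statistical limit of arbitrage. NBER working paper.

Dicker, L. H., 2016. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. Bernoulli 22, 1–37.

Giri, N., Kiefer, J., Stein, C., 1963. Minimax character of Hotelling's $T^2$ test in the simplest case. Annals of Mathematical Statistics 34, 1524–1535.

James, W., Stein, C., 1961. Estimation with quadratic loss. Proceedings of the Fourth Berkeley Symposium 1, 361–379.

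Kan, R., Wang, X., Zheng, X., 2024. In-sample and out-of-sample Sharpe ratios of multi-factor asset pricing models. Journal of Financial Economics 155.

Kan, R., Wang, X., Zhou, G., 2022. Optimal portfolio choice with estimation risk: No risk-free asset case. Management Science 68, 2047–2068.

Kan, R., Zhou, G., 2007. Optimal portfolio choice with parameter uncertainty. Journal of Financial and Quantitative Analysis 42, 621–656.

Lassance, N., Martín-Utrera, A., Simaan, M., 2022. The risk of out-of-sample portfolio performance. Working paper. Published in 2024 as The risk of expected utility under parameter uncertainty, Management Science 70, 7644–7663.

Markowitz, H., 1952. Portfolio selection. Journal of Finance 7, 77–91.

Mourtada, J., 2022. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. Annals of Statistics 50, 2157–2178.

Muirhead, R. J., 1982. Aspects of Multivariate Statistical Theory. Wiley.

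Pham, H., 2003. A large deviations approach to optimal long term investment. Finance and Stochastics 7, 169–195.

Stutzer, M., 2000. A portfolio performance index. Financial Analysts Journal 56, 52–61.

Van Parys, B., Mohajerin Esfahani, P., Kuhn, D., 2021. From data to decisions: Distributionally robust optimization is optimal. Management Science 67, 3387–3402.

Zhu, Y., Lu, Y., 2026. High-dimensional interpolators can be fragile: Heavy tails and high-dimensional large deviations. arXiv:2607.09547.

# Appendix: Proofs of all results

Throughout, write
$$\nu=n-S\sqrt r,\qquad b=n\nu,\qquad e=\nu S\sqrt r,\qquad m=n\sqrt r,\qquad \alpha=S^2/\theta^2.$$
Differentiating (4) gives
$$n\,\partial_nI_\theta=b-(1-\rho),\qquad \partial_SI_\theta=\frac{\rho S}{\theta^2-S^2}-\nu\sqrt r,\qquad 2\partial_rI_\theta=\frac{1-\rho}{1-r}-\theta^2-\frac{\rho+e}{r}. \tag{A1}$$

## A.1 Proof of Proposition 1

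**Lemma A.1.** *Suppose $S>0$, $\partial_nI_\theta=\partial_rI_\theta=0$, and $\partial_SI_\theta\le0$. Then $r\ge\rho+e>\rho$. The first inequality is an equality exactly when $\partial_SI_\theta=0$, and the point is then typical.*

*Proof.* From $b=1-\rho$ we get $\nu>0$, $e>0$, and $\nu^2=1-\rho-e$. The condition $\partial_SI_\theta\le0$ reads $\theta^2\ge e(\rho+e)/(r\nu^2)$. Inserting this in $\partial_rI_\theta=0$ gives
$$\frac r{1-r}\ge\frac{\rho+e}{1-\rho-e}.$$
In the case of equality, $\partial_rI_\theta=0$ gives $r=r_\theta$, and $\nu^2=1-r$ gives $n=n_\theta$ and $S=S_\theta$. ∎

The three statistics are invariant under invertible linear maps of the assets, so take $\Sigma=I$ and $\mu=\delta$. Let $x=\hat\mu$, and let $\hat y$ be the unit vector along $\hat\Sigma^{-1}x$.

The matrix $T\hat\Sigma$ is Wishart with $T-1$ degrees of freedom and is independent of $x$. Partition it along $x$ (Muirhead, 1982, Section 3.2). Given $x$, the variable $T|x|^2/\hat\theta^2$ is $\chi^2_{T-N}$ and is independent of $\hat y$. The slope of $\hat y$ relative to $x$ is multivariate $t$, with density proportional to $(1+|\cdot|^2)^{-T/2}$ on $\mathbb R^{N-1}$. So $\hat y$ has density proportional to $(\hat y^\top x/|x|)_+^{T-N}$ on the sphere. The joint density of $(x,\hat y,\hat\theta^2)$ is therefore proportional to
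$$(\hat y^\top x)_+^{T-N}\,(\hat\theta^2)^{-\frac{T-N}2-1}\exp\Big(-\frac{T|x|^2}{2\hat r}+Tx^\top\delta\Big). \tag{A2}$$

Here $\hat y^\top x=\hat n\sqrt{\hat r}$ and $\hat y^\top\delta=\hat S$. Integrating out the part of $x$ orthogonal to $\hat y$ gives the factor $r^{(N-1)/2}e^{Tr(\theta^2-S^2)/2}$. The surface measure gives $(1-\alpha)^{(N-3)/2}$. Changing variables yields (3).

The function $I_\theta$ is continuous and has compact sublevel sets. Each logarithm in it, including $\log r$, $\log(1-r)$, and $\log n$, is at most $C(1+|I_\theta|)$ in absolute value. By (A1) a stationary point has $S>0$. So Lemma A.1 shows that the typical point is the only minimizer, and $I_\theta$ vanishes there.

Up to a constant factor, (3) is thus $\exp\{-TI_\theta+o(T)(1+I_\theta)\}$ uniformly. Since $e^{-I_\theta}$ is integrable, Laplace's method gives the large deviation principle. It also shows that $\mathbb E[(\hat r\hat n^2)^{-2}]$ is bounded for large $T$. ∎

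## A.2 The performance of the robust rule

Put $s=\sqrt{2u}$ and $n_0=c_F(r)/(s\sqrt r)$. By (7), $n_0(n_0-s\sqrt r)=1-\rho$.

**Lemma A.2.** *If $U_{c_F(r)}(r,n,S)\le u$, then $I_\theta(r,n,S)\ge J(\theta)$.*

*Proof.* This is clear if $S\le s$. Let $S>s$ and $t=n^2/n_0^2$. The hypothesis reads $2nS\le sn_0(t+1)$. Dropping the terms of (4) that increase with $S^2$, we get
$$2I_\theta(r,n,S)-2I_\theta(r,n_0,s)\ge n^2-n_0^2-2\sqrt r(nS-n_0s)-(1-\rho)\log t\ge(1-\rho)(t-1-\log t)\ge0.\qquad∎$$

**Proof of Proposition 2, Part 1.** In $\mathcal M(\vartheta)$ with $\vartheta\in\Theta$, the exposure $c_R$ is bounded. It converges in probability to $\max\{c_F(r_\vartheta),c_M(\vartheta)\}$, which lies in $[c_M(\vartheta),c_E(\vartheta)]$. Equation (5) and the moment bound above give (6).

The shortfall event lies in the union of two closed sets, one for each line of (8). On the set for the second line, $I_\theta\ge J(\theta)$ by Lemma A.2. The set for the first line decreases, as $T$ grows, to its part with $r\in\{r_\vartheta:\vartheta\in\Theta\}$. Since $I_\theta$ is good, its minimum over this set tends to the second term in (9). The shortfall probability is the same in all markets in $\mathcal M(\theta)$, and it is therefore at most $\exp(-TE(\theta)+o(T))$. The reverse bound follows from Part 2. ∎

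For Part 2 we need to describe the most likely shortfall when the target forces an exposure above $c_F$.

**Lemma A.3.** *Let $u>0$, $r=r_\vartheta$, and $c_F(r)<c\le c_E(\vartheta)$. Any minimizer in the definition of $\Lambda(\theta,r,c)$ satisfies $0<S<\sigma$ and*
$$\frac{(1-\rho)\rho}{\vartheta^2+\rho}<b\le1-\rho<n^2. \tag{A3}$$

*Proof.* Since $\partial_SU_c=\sigma>0$, the Karush–Kuhn–Tucker conditions hold with a multiplier $\lambda\ge0$:
$$b-(1-\rho)=\lambda\sigma(S-\sigma),\qquad \lambda\sigma=\nu\sqrt r-\frac{\rho S}{\theta^2-S^2}. \tag{A4}$$
If $\lambda=0$, these give $\nu>0$ and then $S>0$. If $\lambda>0$, then $U_c=u>0$, so $S>\sigma/2$, and (A4) gives $\nu>0$. Eliminating $\lambda$ yields
$$\nu(\nu+\sigma\sqrt r)=1-\rho+\frac{\rho S(\sigma-S)}{\theta^2-S^2}. \tag{A5}$$

Suppose that $\sigma\le S$. Then $U_c\le u$ gives $\sigma\le s$ and $\sigma S\le s^2$. Let $\nu_0=n_0-s\sqrt r$. By (A5), $\nu(\nu+\sigma\sqrt r)\le\nu_0(\nu_0+s\sqrt r)$. Considering the cases $\nu\le\nu_0$ and $\nu>\nu_0$ separately gives $\nu\sigma\le\nu_0s$. Thus
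$$c=\nu\sigma\sqrt r+r\sigma S\le\nu_0s\sqrt r+rs^2=c_F(r),$$
a contradiction. So $\sigma>S$, and $b\le1-\rho$ by (A4).

If $\lambda=0$, then $b=1-\rho$ and (A3) follows from $n>\nu$. If $\lambda>0$, then $\sigma<2S$, and (A5) gives
$$1-\rho<\nu(\nu+2S\sqrt r)<n^2,\qquad 1-\rho<b+\tfrac12\nu\sigma\sqrt r=b\Big(1+\frac c{2n^2}\Big)\le b\Big(1+\frac{\vartheta^2}2\Big).$$
These inequalities imply (A3). ∎

## A.3 Triangular coordinates

Let $\Sigma=CC^\top$ and $\hat\Sigma+\hat\mu\hat\mu^\top=\hat C\hat C^\top$ be Cholesky factorizations. Put
$$\delta=C^{-1}\mu,\qquad A=C^{-1}\hat C,\qquad v=\hat C^{-1}\hat\mu,\qquad g=\hat C^\top\hat w.$$
The law of $(A,v)$ depends only on $\delta$, and
$$U=\delta^\top h-\tfrac12|h|^2,\qquad h=A^{-\top}g. \tag{A6}$$

**Lemma A.4.** *Fix $T$, a rule, and two priors for $\delta$, each supported on a sphere centered at zero. There is a randomized function $g$ of $v$ alone with the following property. Under each prior, the law of (A6) is within $e^{-T^2}$ in total variation of a mixture of laws of the rule's OOSU over $\mathcal M(|\delta|)$.*

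*Proof.* By sufficiency the rule is a randomized function of $(\hat C,v)$. The group of lower triangular matrices with positive diagonal is solvable, hence amenable. It therefore carries probability measures $\Pi_l$ whose right translates satisfy $\|\Pi_lA-\Pi_l\|_{TV}\to0$ for every $A$ (Bondar and Milnes, 1981).

Draw $C\sim\Pi_l$ independently of $(\delta,A,v)$. Since $\hat C=CA$, dominated convergence shows that for large $l$, under both priors, $\hat C$ is within $e^{-T^2}$ in total variation of a draw from $\Pi_l$ independent of $(\delta,A,v)$. Define $g$ by feeding such an independent draw to the rule. ∎

We next describe the law of $(A,v)$. Write $a_i=A_{ii}$ and $R_i=\sum_{l\le i}v_l^2$. Apply Gram–Schmidt to the columns of the whitened $T\times N$ data matrix divided by $\sqrt T$. Then $A_{li}$ is the coordinate of column $l$ along the $i$th basis vector, and $v_i$ is the coordinate of the unit constant vector. Resolving each Gaussian column along the earlier basis vectors, the residual constant vector, and the rest gives
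$$\begin{gathered}\omega_i=\delta_i\sqrt{1-R_{i-1}}+Z_{ii},\qquad a_i^2=\omega_i^2+\chi^2_{T-i}/T,\qquad v_i=\omega_i\sqrt{1-R_{i-1}}/a_i,\\ A_{li}=\delta_lv_i+Z_{li}\quad(l>i).\end{gathered} \tag{A7}$$
The $Z_{li}$, $l\ge i$, are $\mathcal N(0,1/T)$. They and the chi-square variables are mutually independent.

For constants $m,r>0$, define $y=(m/r)A^{-\top}v$, $M_i=\sum_{l>i}\delta_ly_l$, and $V_i=\sum_{l>i}y_l^2$. Solve for $y$ backward from $i=N$. Given $(\delta,\omega,\chi^2)$ and the later columns,
$$y_i\sim\mathcal N\Big(\frac{(m/r-M_i)v_i}{a_i},\ \frac{V_i}{Ta_i^2}\Big). \tag{A8}$$
For $i<N$,
$$(Z_{li})_{l>i}=\xi_i\,y_{>i}+Z_i^\perp,\qquad \xi_i=\frac{(m/r-M_i)v_i-a_iy_i}{V_i}. \tag{A9}$$
Given $(\delta,\omega,\chi^2,y,g)$, the vectors $Z_i^\perp$ are independent and Gaussian, with covariance $I/T$ on the orthogonal complement of $y_{>i}$.

## A.4 Scenarios and profiles

A *scenario* is a quadruple $(\theta,r,n,S)$ in the domain of (4) with $S>0$ and $\nu>0$. Its *cost* is $I_\theta(r,n,S)$. Put
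$$k=m-rS=\nu\sqrt r,\qquad \beta=r\theta^2/S,\qquad z=(k+\beta)/m.$$
Then $km=rb$, $\alpha\beta=rS$, and $z>1$.

A *profile* is a smooth function $f$ on $[0,1]$ with $f(0)=0$, $f(1)=1$, and $f'>0$. The value $f(\tau)$ will be the share of $\theta^2$ available from the first $\tau N$ assets. Define the following functions of $\tau$:
$$\begin{gathered}V=1-\alpha f-(1-\alpha)\tau,\qquad L=k+rSf,\qquad K=L/V,\qquad Q=r^2\theta^2f+LK-k^2,\\ q=\frac r{r+Q},\qquad a=\sqrt{1-\rho\tau},\qquad R=r(1-a^2q),\qquad o=\frac{\tau}{1-\tau}.\end{gathered} \tag{A10}$$
We have $Q(0)=0$ and
$$Q'=(r\theta+KS/\theta)^2f'+(1-\alpha)K^2. \tag{A11}$$
The definitions give $\beta V+L=m\{z(1-\tau)+\tau\}$ and $Q+k(k+\beta)=K(\beta V+L)$. Hence
$$Q+rbz=mK\{z(1-\tau)+\tau\}. \tag{A12}$$
The function $V(r+Q)$ is smooth and positive on $[0,1]$ and equals $m^2$ at $\tau=1$. So $q$, $q/V$, $qK$, and $R$ are smooth on $[0,1]$. At $\tau=1$ they equal $0$, $1/n^2$, $r/m$, and $r$.

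With independent standard normals $G_1,G_2,G_3$, define
$$\bar\delta=\theta\sqrt{f'}\,G_1,\qquad \bar y=\frac S{\theta^2}\bar\delta+\sqrt{1-\alpha}\,G_2,\qquad \bar\zeta=r\bar\delta+K\bar y,\qquad \bar v=aq\bar\zeta+\sqrt{\rho rq}\,G_3. \tag{A13}$$
Using $q'=-q^2Q'/r$, we find
$$\mathbb E\bar\delta\bar y=Sf',\qquad \mathbb E\bar y^2=-V',\qquad \mathbb E\bar\zeta^2=Q',\qquad \mathbb E\bar y\bar\zeta=VK',\qquad \mathbb E\bar v^2=R'. \tag{A14}$$
In particular $R'>0$ on $[0,1]$. The triple $(\bar v,\bar\delta,\bar y)$ will describe $\sqrt N(v_i,\delta_i,y_i)$ at $\tau_i=i/N$.

Finally, for $\sigma>0$ put $j=k+r\sigma$ and
$$\Gamma=\frac{Q-j(K-k)}{r+Q}.$$
This function is smooth on $[0,1]$. It will determine the marginal utility of every data-based change of portfolio. Write $Q=rB(o)$. By (A12), $Q-m(K-k)=r(z-1)(B-bo)/(z+o)$. Therefore
$$\Gamma=\frac{r}{m(r+Q)}\Big[(S-\sigma)Q+j(z-1)\frac{B-bo}{z+o}\Big]. \tag{A15}$$

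The next lemma is the central construction. Subscripts refer to the two scenarios.

**Lemma A.5.** *Let scenario 1 be the typical point for $\vartheta$. Let scenario 2 have $r=r_\vartheta$ and satisfy (A3).*

1. *If $\sigma_1<S_1$ and $\sigma_2>S_2$, there are profiles $f_1,f_2$ with the same function $R$ such that $\Gamma_l=\frac{S_l-\sigma_l}{m_l}\Psi$ for $l=1,2$, with a common smooth function $\Psi$.*
2. *If $b_2=1-\rho$ and $\sigma_2=S_2$, there are profiles with the same function $R$ such that $\Gamma_2\equiv0$.*

*Proof.* We have $b_1=1-\rho\ge b_2$. For $\pi\in(0,1)$, let $\bar z=\pi z_2+(1-\pi)z_1$ and
$$H(o)=b_2+\pi(b_1-b_2)\frac{o}{\bar z+o},\qquad B(o)=(z_2+o)H(o)-b_2z_2.$$
Direct substitution gives
$$\frac{B-b_2o}{z_2+o}=\pi\frac{(b_1-b_2)o}{\bar z+o},\qquad \frac{B-b_1o}{z_1+o}=-(1-\pi)\frac{(b_1-b_2)o}{\bar z+o}. \tag{A16}$$
Thus $b_2o\le B\le b_1o$. Since $H$ is nondecreasing, $dB/do\ge H$, and $b_2\le H\le b_1$.

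We show that $Q=rB(o)$ comes from a profile in each scenario. Define $K>0$ by (A12), and then set
$$V=\frac{m\{z(1-\tau)+\tau\}}{\beta+K},\qquad f=\frac{KV-k}{rS}.$$
Reversing the derivation of (A12) shows that (A10) holds. The function $f$ is rational in $\tau$ and finite on $[0,1)$, with $f(0)=0$ and $f(1-)=1$. So it is smooth on $[0,1]$.

By (A11), (A12), and the boundedness of $(1-\tau)K$, we have $f'>0$ on $[0,1]$ provided that
$$\inf_{o\ge0}\Big\{\frac{dB}{do}-\frac{1-\alpha}{n^2}\Big(\frac{B+bz}{z+o}\Big)^2\Big\}>0. \tag{A17}$$

- In scenario 1, $1-\alpha=\rho/r$ and $(B+bz)/(z+o)\le1-\rho$. The expression in (A17) is at least $b_2-(1-\rho)\rho/(\vartheta^2+\rho)$, which is positive by (A3).
- In scenario 2, $(B+bz)/(z+o)=H\le1-\rho<n^2$. The expression is at least $\alpha H\ge\alpha b_2>0$.

So both profiles exist. They share $Q$, and hence $R$.

For Part 1, let $\phi_l=j_l(z_l-1)/(S_l-\sigma_l)$, so that $\phi_1>0>\phi_2$. Choose $\pi=\phi_1/(\phi_1-\phi_2)$. By (A16), $\phi_l(B-b_lo)/(z_l+o)$ is the same for both $l$, and (A15) gives the claim. For Part 2, $B=b_2o$ for any $\pi$, so (A15) gives $\Gamma_2=0$. ∎

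## A.5 Samples that realize a scenario

Given a scenario and a profile, let $\mathbb P$ be the law under which the $\delta_i$ are independent $\mathcal N(0,\theta^2f'(\tau_i)/N)$ and $(A,v)$ follows (A7). Let $\mathbb P^\circ$ be the same, except that the data are generated from $\delta^\circ=\theta\delta/|\delta|$. Under $\mathbb P^\circ$ the maximum Sharpe ratio is exactly $\theta$. From now on $U$ denotes (A6) with $\delta^\circ$ in place of $\delta$.

Since $Av$ is the whitened sample mean,
$$\log\frac{d\mathbb P}{d\mathbb P^\circ}=T(\delta-\delta^\circ)^\top Av-\frac T2(|\delta|^2-\theta^2). \tag{A18}$$
Given $\delta$, this is the log likelihood ratio of a Gaussian shift of squared size $T|\delta-\delta^\circ|^2=O_P(1)$. The two laws are therefore mutually contiguous.

Let $D(\tau)$ be the lower Cholesky factor of the covariance matrix of $(\bar v,\bar\delta,\bar y)$. It is continuous on $[0,1]$. We say that a sequence of laws *tracks* the scenario and profile if three conditions hold.

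- (T1) $\max_i|a_i-a(\tau_i)|=o_P(1)$ and $\|A\|=O_P(1)$.
- (T2) $\sqrt N(v_i,\delta_i,y_i)^\top=(D(\tau_i)+o_P(1))\varepsilon_i$ uniformly in $i$. Here the $\varepsilon_i$ are iid $\mathcal N(0,I_3)$, and their last two coordinates are jointly independent of $(v,g)$.
- (T3) The $Z_i^\perp$ have the conditional law stated after (A9).

Under (T2), $M_i-S(1-f(\tau_i))$ and $V_i-V(\tau_i)$ tend to zero uniformly in probability, and $|\delta|\to\theta$.

We use the following consequence of summation by parts. Suppose $\max_l|\sum_{i\le l}\Delta_i|=o_P(1)$, and a sequence $W_i$ has maximum absolute value and total variation $O_P(1)$. Then
$$\max_l\Big|\sum_{i\le l}W_i\Delta_i\Big|=o_P(1). \tag{A19}$$
This allows us to replace products of the Gaussian coordinates by their means, even when they are multiplied by dependent partial sums.

**Lemma A.6.** *Let scenario 1 be typical for $\vartheta$. Let scenario 2 have the same $r$ and cost $I$, and let their profiles have the same function $R$. Then $\mathbb P_1$ tracks scenario 1. Moreover, there is a law $\mathbb P_*$ that tracks scenario 2, gives $(v,g)$ the same law as $\mathbb P_1$ does, and satisfies*
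$$\frac1T\log\frac{d\mathbb P_*}{d\mathbb P_2^\circ}\le I+o_{\mathbb P_*}(1). \tag{A20}$$

*Proof.* **Step 1: the cost does not depend on the profile.** Along the curves (A10), equations (A7) and (A8) prescribe the local laws
$$\bar v\mid\bar\delta\sim\mathcal N\Big(\frac{(1-R)\bar\delta}{a},\frac{\rho(1-R)}{a^2}\Big),\qquad \bar y\mid\bar v,\bar\delta\sim\mathcal N\Big(\frac{L\bar v}{ra},\frac{\rho V}{a^2}\Big). \tag{A21}$$
For $\tau<1$, let $\mathcal K(\tau)\ge0$ be the relative entropy of (A13) with respect to (A21), both with the same marginal for $\bar\delta$. The Gaussian formula gives
$$2\rho\mathcal K=\frac{\mathbb E(a\bar v-(1-R)\bar\delta)^2}{1-R}+\frac{\mathbb E(a\bar y-L\bar v/r)^2}{V}-2\rho-\rho\log\frac{a^4rq(1-\alpha)}{\rho V(1-R)}.$$
Expand the squares using (A14). The two cross terms sum to $-2a\,\mathbb E\bar v\bar\zeta/r=2a^2q'/q$. Also,
$$LK=Q+k^2-r^2\theta^2f,\qquad \frac{QR'}{r^2}=\rho-\frac{a^2q'}{q}-\frac{R'}{r}.$$
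Collecting terms yields
$$2\rho\mathcal K=\frac d{d\tau}\Big\{a^2\log\frac{a^4q}{V(1-R)}+\theta^2(1-R)f+\frac{k^2-r}{r^2}R\Big\}+\rho-\rho\log\frac{r(1-\alpha)}\rho .$$
The expression in braces vanishes at $\tau=0$. At $\tau=1$ it equals
$$(1-\rho)\log\frac{(1-\rho)^2}{n^2(1-r)}+\theta^2(1-r)+\nu^2-1.$$
Hence, for every scenario and every profile,
$$\rho\int_0^1\mathcal K\,d\tau=I_\theta(r,n,S). \tag{A22}$$

**Step 2: $\mathbb P_1$ tracks scenario 1.** Its cost is zero, so $\mathcal K\equiv0$ and the triple (A13) obeys (A21). By (A14), the functions $R$, $M=S(1-f)$, and $V$ then solve
$$\begin{aligned}a^2R'&=(1-R)^2\vartheta^2f'+\rho(1-R),&R(0)&=0,\\ -a^2M'&=(m/r-M)(1-R)\vartheta^2f',&M(1)&=0,\\ -a^2V'&=(m/r-M)^2R'+\rho V,&V(1)&=0.\end{aligned}$$

Condition (T1) and the bound $\|A^{-1}\|=O_P(1)$ follow from chi-square concentration and the standard singular value bounds for Gaussian matrices. Thus $R_i$, $M_i$, and $V_i$ have maxima and total variations $O_P(1)$. Sum their increments using (A7) and (A8). By (A19), they satisfy the integrated form of these three equations up to uniform $o_P(1)$ errors. Gronwall's inequality, applied in the order displayed, gives uniform convergence to $R$, $M$, and $V$.

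After $\delta$ is integrated out, the law of $\omega_i$ given its past and the chi-square variables is
$$\mathcal N\big(0,\ 1/T+\vartheta^2f'(\tau_i)(1-R_{i-1})/N\big). \tag{A23}$$
Given $(\omega,\chi^2)$, the $\delta_i$ are independent Gaussians, because each enters one Gaussian factor of the joint density. Take the coordinates of $\varepsilon_i$ to be the standardized $\omega_i$, the standardized conditional residual of $\delta_i$, and the standardized noise in (A8). For $i=N$, take the last of these to be an independent standard normal. This gives (T2). Condition (T3) holds by (A9).

**Step 3: the law $\mathbb P_*$.** Draw $(\omega,\chi^2,g)$, and hence $v$ and the $a_i$, from their marginal under $\mathbb P_1$. From here on, use the constants and functions of scenario 2.

Independently over $i$, draw $\sqrt N\,(\delta_i,\ a_iy_i/a(\tau_i))$ from the conditional law of $(\bar\delta,\bar y)$ given $\bar v=\sqrt Nv_i$ at $\tau_i$. At $i=N$ this law is degenerate and gives $a_Ny_N=(m/r)v_N$, as (A8) requires. Draw the $Z_i^\perp$ as in (T3), and define $A$ by (A7) and (A9).

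The two scenarios have the same $\mathbb E\bar v^2=R'$, so (T2) holds. Only the bound on $\|A\|$ in (T1) remains, and we prove it in Step 5.

**Step 4: the likelihood ratio.** The laws $\mathbb P_*$ and $\mathbb P_2$ differ only in the factors for $(\omega_i,\delta_i,y_i)$. The $i$th factor of the ratio has (A23) and the conditional density from Step 3 in its numerator. Its denominator has the prior of $\delta_i$, the density of $\omega_i$ in (A7), and (A8).

Fix $\epsilon\in(0,1/2)$. For $\tau_i\le1-\epsilon$, the logarithm of this factor is a quadratic polynomial in $\varepsilon_i$. By (T2), its coefficients converge uniformly to those of the log density ratio of (A13) to (A21). The sum of these terms is $N\int_0^{1-\epsilon}\mathcal K\,d\tau+o_P(T)$.

We bound the other terms from above, using $O_P(1)$ factors that do not depend on $i$ or $\epsilon$. For $i<N$, the conditional density of $(\delta_i,y_i)$ is at most $O_P(1)N(1-\tau_i)^{-1/2}$. This holds because the conditional covariance matrix of $(\bar\delta,\bar y)$ has determinant $\theta^2f'(1-\alpha)\rho rq/R'$. The factor $N$ cancels against the normalizing constants in the denominator. All remaining contributions are at most $O_P(1)(1+|\varepsilon_i|^2)$, except possibly
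$$\frac{T\{(m/r-M_i)v_i-a_iy_i\}^2}{2V_i}.$$
This term obeys the same bound, by three facts.

- By the Cauchy–Schwarz inequality, $M_i^2/V_i\le|\delta|^2$.
- The variable $(m/r)\bar v-a\bar y$ has variance $O(1-\tau)$, because $q$ and $1-mqK/r$ are smooth and vanish at $\tau=1$. The construction in Step 3 then gives $N\{(m/r)v_i-a_iy_i\}^2\le O_P(1)(1-\tau_i)|\varepsilon_i|^2$.
- We have $\max_{i<N}(1-\tau_i)/V_i=O_P(1)$. This follows from (T2), the bound $\mathbb E\bar y^2\ge1-\alpha$, and the strong law of large numbers applied backward from $N$.

The factor for $i=N$ has no $y$ component, and its logarithm is $O_P(1)$. So the indices with $\tau_i>1-\epsilon$ contribute at most $O_P(1)N\epsilon\log(1/\epsilon)$. Letting $\epsilon\downarrow0$ and using (A22) proves (A20) with $\mathbb P_2$ in place of $\mathbb P_2^\circ$.

**Step 5: normalization.** Gaussian concentration gives $\mathbb P_2(\|A\|>|\delta|+2+t)\le e^{-Tt^2/2}$. Choose $t^2/2>I$. By Step 4, this event has vanishing $\mathbb P_*$-probability, which completes (T1). Since $|v|\le1$, the expression (A18) is then $o_P(T)$ under $\mathbb P_*$. This proves (A20). ∎

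The last lemma bounds the utility of an arbitrary portfolio by a function of the observed data.

**Lemma A.7.** *Suppose a sequence of laws tracks a scenario and profile. For all $\sigma>0$ and $\eta>0$, with probability tending to one, either $U\le0$ or*
$$U\le\frac{\sigma^2}2+\sum_{i=1}^Ng_iv_i\frac{\Gamma'(\tau_i)}{R'(\tau_i)}+\eta. \tag{A24}$$

*Proof.* All estimates are made on the event $\{U>0\}$. There $|h|\le2\theta$ and $|g|\le\|A\||h|=O_P(1)$. Put $X_i=\sum_{l>i}\delta_lh_l$ and $Y_i=\sum_{l>i}y_lh_l$. Both sequences have total variation $O_P(1)$. From $|h-\sigma y|^2\ge0$ and $|y|\to1$,
$$U\le\sigma^2/2+X_0-\sigma Y_0+o_P(1). \tag{A25}$$
Row $i<N$ of $A^\top h=g$ reads
$$a_ih_i=g_i-v_iX_i-\xi_iY_i-(Z_i^\perp)^\top h_{>i}. \tag{A26}$$

Define
$$p_1=1-\Gamma=q\Big(1+\frac{j(K-k)}r\Big),\qquad p_2=\frac{Lp_1-j}{rV}.$$
Then $p_1(0)=1$ and $p_2(0)=-\sigma$. Both functions are smooth on $[0,1]$, because $Lp_1=j$ at $\tau=1$ and $V'(1)<0$. Put
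$$\bar\psi=p_1\bar\delta+p_2\bar y=\frac{p_1\bar\zeta-j\bar y/V}{r},\qquad \bar\xi=\frac{K\bar v}{r}-\frac{a\bar y}{V}.$$
By (A14),
$$\frac{\mathbb E\bar\psi\bar v}{a}=\frac{q(p_1Q'-jK')}r=-p_1',\qquad \frac{\mathbb E\bar\psi\bar\xi}{a}=-\frac{(Kp_1)'}{r}-\frac{jV'}{rV^2}=-p_2'. \tag{A27}$$

Let $\psi_i=p_1(\tau_i)\delta_i+p_2(\tau_i)y_i$ and $i_0=\lfloor(1-\epsilon)N\rfloor$. Telescope $p_1(\tau_i)X_i+p_2(\tau_i)Y_i$ and insert (A26). This gives
$$\begin{aligned}X_0-\sigma Y_0={}&p_1(\tau_{i_0})X_{i_0}+p_2(\tau_{i_0})Y_{i_0}+\sum_{i\le i_0}\frac{\psi_ig_i}{a_i}-\sum_{i\le i_0}\frac{\psi_i}{a_i}(Z_i^\perp)^\top h_{>i}\\&-\sum_{i\le i_0}X_i\Big(\frac{\psi_iv_i}{a_i}+\frac{p_1'(\tau_i)}N\Big)-\sum_{i\le i_0}Y_i\Big(\frac{\psi_i\xi_i}{a_i}+\frac{p_2'(\tau_i)}N\Big)+o_P(1).\end{aligned}$$
We treat the terms in turn.

- For $i\le i_0$, $V_i$ is bounded away from zero with probability tending to one, so $\sqrt N\xi_i$ follows $\bar\xi$ in the sense of (T2). The last two sums are $o_P(1)$ by (A27) and (A19).
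- The sum involving $Z_i^\perp$ is a martingale in decreasing $i$, by (T3). Its predictable variation is at most $T^{-1}|h|^2\sum_i\psi_i^2/a_i^2=O_P(1/T)$. So it is $o_P(1)$.
- By (T2) and (A27), $\psi_i/a_i$ equals $v_i\Gamma'(\tau_i)/R'(\tau_i)$, plus an error vector of norm $o_P(1)$, plus a centered Gaussian vector. The last is independent of $g$ and has covariance at most $O(1/N)I$. Both additions have inner product $o_P(1)$ with $g$.
- By the Cauchy–Schwarz inequality, the boundary terms and the part of the sum in (A24) with $i>i_0$ are $O_P(1)\sqrt\epsilon$.

Insert these bounds in (A25) and let $\epsilon\downarrow0$. ∎

## A.6 Proof of Proposition 2, Part 2

In each step below we choose two scenarios and profiles. We then apply Lemma A.4 to the two laws of $\delta^\circ$, and use the law $\mathbb P_*$ of Lemma A.6. By (A20),
$$\mathbb P_2^\circ(U\le u)\ge e^{-T(I+\eta)}\big(\mathbb P_*(U\le u)-o(1)\big)\qquad\text{for every }\eta>0.$$
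With Lemma A.4, this shows that
$$\liminf\mathbb P_*(U\le u)>0\quad\Longrightarrow\quad\mathcal R(\hat w;\theta)\le I. \tag{A28}$$

**Step 1: $\mathcal R\le J(\theta)$.** Take $0<u'<u$. Let scenario 2 minimize $I_\theta$ subject to $S\le\sqrt{2u'}$. Then $\partial_nI_\theta=\partial_rI_\theta=0$ and $\partial_SI_\theta\le0$. Also $S>0$, because either the constraint binds or the point is stationary. Thus $b_2=1-\rho<n_2^2$, and $r>\rho$ by Lemma A.1.

Choose $\vartheta$ with $r_\vartheta=r$, and let scenario 1 be typical for $\vartheta$. Take the profiles of Lemma A.5(2). Lemma A.7 with $\sigma=S_2$ gives $U\le u'+o_P(1)$ under $\mathbb P_*$. Apply (A28) and let $u'\uparrow u$.

**Step 2: the bound from the target.** Fix $\vartheta\in\Theta$ and let $r=r_\vartheta$. If $c_M(\vartheta)\le c_F(r)$, the corresponding term in (9) is at least $J(\theta)$ by Lemma A.2, so Step 1 suffices.

Otherwise, choose $c\in(c_F(r),c_M(\vartheta))$ and $u'\in(0,u)$. Let scenario 1 be typical for $\vartheta$. Let scenario 2 minimize $I_\theta(r,\cdot,\cdot)$ subject to $U_c\le u'$. For $l=1,2$, put
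$$\sigma_l=\frac c{m_l},\qquad d_l=\frac{S_l-\sigma_l}{m_l},\qquad u_l=\sigma_lS_l-\frac{\sigma_l^2}2.$$
By (5), $d_1>0$ and $0<u_1<\bar u(\vartheta)$. Since $c_F$ increases with the floor, Lemma A.3 applies at $u'$. It gives $d_2<0$ and (A3), and we have $u_2\le u'$.

Take the profiles of Lemma A.5(1) and define
$$\hat c=\sum_{i=1}^Ng_iv_i\,\frac{\Psi'(\tau_i)}{R'(\tau_i)}.$$
This is a function of $(v,g)$, so it has the same law under $\mathbb P_1$ and $\mathbb P_*$. Because $\sigma_l^2/2=u_l-d_lc$, Lemma A.7 gives, on $\{U>0\}$,
$$\begin{aligned}U&\le u_1+d_1(\hat c-c)+o_P(1)&&\text{under }\mathbb P_1,\\ U&\le u_2+d_2(\hat c-c)+o_P(1)&&\text{under }\mathbb P_*.\end{aligned} \tag{A29}$$

Fix $u_1<u''<\bar u(\vartheta)$. In $\mathcal M(\vartheta)$, OOSU never exceeds $\vartheta^2/2$. So (6) implies that for large $T$ it exceeds $u''$ with probability bounded away from zero, uniformly over these markets. By Lemma A.4 and contiguity, $\liminf\mathbb P_1(U>u'')>0$.

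The first line of (A29) then gives $\liminf\mathbb P_1(\hat c>c)>0$, and the same holds under $\mathbb P_*$. Since $d_2<0$ and $u_2<u$, the second line gives $\liminf\mathbb P_*(U\le u)>0$. By (A28),
$$\mathcal R(\hat w;\theta)\le\min\{I_\theta(r,n,S):U_c(r,n,S)\le u'\}.$$

Let $c\uparrow c_M(\vartheta)$ and $u'\uparrow u$. Every point with $U_{c_M(\vartheta)}<u$ is eventually feasible. Such points are dense in $\{U_{c_M(\vartheta)}\le u\}$, as one sees by lowering $S$. Hence $\mathcal R(\hat w;\theta)\le\Lambda(\theta,r_\vartheta,c_M(\vartheta))$. Together with Step 1, this gives $\mathcal R(\hat w;\theta)\le E(\theta)$. ∎

To see that $u^\star$ is the largest attainable target, apply Lemma A.7 under $\mathbb P_1$ with $B=(1-\rho)o$ and $\sigma=S_\vartheta$. Then $\Gamma=0$, so $U\le u^\star(\vartheta)+o_P(1)$. Contiguity, Lemma A.4, and the bound $U\le\vartheta^2/2$ give the claim.

## A.7 Proof of Corollary 1

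The minimum in (9) is attained. At the typical point for $\theta$ we have $S_\theta>\sqrt{2u}$ and $U_{c_E(\theta)}=u^\star(\theta)>u$. That point is therefore excluded from both terms, so $E(\theta)>0$.

Let $(r,n,S)$ attain $J(\theta)$. It is not typical, so Lemma A.1 gives $\partial_SI_\theta<0$, $S=\sqrt{2u}$, and $r>\rho+e$. Choose $\vartheta$ with $r_\vartheta=r$. The equation $\partial_rI_\theta=0$ reads $1+\vartheta^2=\theta^2+(\rho+e)/r$, so $\vartheta<\theta$.

Next, $\nu^2=1-\rho-e>1-r$, and $1-r$ is the value of $\nu^2$ at the typical point for $\vartheta$. On the curve $b=1-\rho$, the quantity $S\sqrt r=(1-\rho)/\nu-\nu$ decreases in $\nu$. Hence $S<S_\vartheta$, which means $\vartheta>\theta_u$.

So $\vartheta\in\Theta$ and $c_M(\vartheta)=c_E(\vartheta)>c_F(r)$. At the point $(r,n,S)$, the exposure $c_F(r)$ gives $\sigma=S$. The exposure $c_E(\vartheta)$ therefore gives $\sigma>S$ and $U_c<u$. A small increase in $S$ preserves this inequality and lowers $I_\theta$. Thus $E(\theta)<J(\theta)$. ∎

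## A.8 Proof of Proposition 3

Let $r=r_\theta$, $c=c_M(\theta)>0$, $u<0$, and $\Lambda=\Lambda(\theta,r,c)$.

**Shrinkage rules have rate at most $\Lambda$.** Fix $\eta>0$. By (5), (6), and the bound $U\le\theta^2/2$, with probability bounded away from zero $\hat r$ is within $\eta$ of $r$ and the exposure is at least $c-\eta$. Utility is concave in the exposure and vanishes at zero. So once it is below $u<0$, it stays there at all larger exposures.

Fix $(n,S)$ with $U_c(r,n,S)<u$. For small $\eta$, a small neighborhood of $(n,S)$ produces a shortfall at all these values of $\hat r$. By (3), its conditional probability is at least $\exp\{-T(I_\theta(r,n,S)+\eta')\}$, where $\eta'\to0$ with $\eta$. This proves the claim.

**A better rule.** We have $r-\rho=\theta^2(1-r)$ and $r\theta^4<\rho$. So we can choose $t<\rho$, close to $\rho$, and then $t_0$, such that
$$\frac{r(t+r\theta^2)}{1+r\theta^2}<t_0<t. \tag{A30}$$
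Let $\hat r_1$ be the statistic $\hat r$ computed from the first $N_1=\lfloor tT\rfloor$ assets. The rule holds $\hat w(c)$ if $|\hat r-r|\le T^{-1/4}$ and $\hat r_1\ge t_0$. Otherwise it holds cash.

In every market, $\hat r_1$ is noncentral beta, so it stochastically dominates $\mathrm{Beta}(N_1/2,(T-N_1)/2)$. Both checks therefore pass with probability tending to one, uniformly over $\mathcal M(\theta)$. With the moment bound in Section A.1, this gives (6).

**Reduction to small $\hat n$.** Put $n_u=c/\sqrt{2r|u|}$, so that $\Lambda\le I_\theta(r,n_u,0)$. For large $|u|$ and $T$, a shortfall requires $\hat n\le2n_u$. For $n\le 2n_u$, equation (4) gives
$$I_\theta(r,n,S)\ge\Lambda-\frac{n_u^2}2-\log2-\frac\rho2\log(1-\alpha).$$
So there is $\epsilon_0>0$, independent of $u$, such that shortfalls with $1-\hat S^2/\theta^2\le\epsilon_0$ have rate at least $\Lambda+1$. It remains to show that, given any other shortfall value of $(\hat r,\hat n,\hat S)$, the event $\hat r_1\ge t_0$ has probability at most $e^{-c_0T}$ for some $c_0>0$.

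**The screen detects the remaining shortfalls.** Whiten with the Cholesky factor, which preserves the span of the first $N_1$ assets, and use the notation of (A2). Given $(\hat r,\hat n,\hat S)$, the vector $\hat y$ is uniform subject to $\hat y^\top\delta=\hat S$. Given also $\hat y$, the part $x_\perp$ of $x$ orthogonal to $\hat y$ is $\mathcal N(\hat r\delta_\perp,\hat rI/T)$.

Write $\hat\Sigma+xx^\top=W_\perp+xx^\top/\hat r$, where $W_\perp$ is the Schur complement of $\hat\Sigma$ along $\hat y$. The change of variables $x\mapsto\hat\Sigma^{-1}x$ multiplies the Wishart density by $\det\hat\Sigma$, which adds two degrees of freedom. Hence, given $(x,\hat y,\hat r)$, the matrix $TW_\perp$ is Wishart with $T$ degrees of freedom and covariance $I-\hat y\hat y^\top$. The Sherman–Morrison formula gives
$$\hat r_1=\frac{p}{1+p/\hat r},\qquad p=\frac{T\,x_\le^\top(I-\hat y_\le\hat y_\le^\top)^{-1}x_\le}{\chi^2_{T-N_1+1}}.$$
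Here the subscript $\le$ selects the first $N_1$ coordinates, and the chi-square variable is independent of $(x,\hat y,\hat r)$.

The quadratic form is the maximum of $(d^\top x)^2/|d_\perp|^2$ over vectors $d$ supported on those coordinates, where $d_\perp$ is the part of $d$ orthogonal to $\hat y$. Its square root is therefore at most
$$\frac{\hat n}{|\hat y_{>N_1}|}+|Px_\perp|,$$
where $P$ is the projection of rank $N_1$ onto the span of the vectors $d_\perp$.

Fix $\eta>0$. Gaussian and spherical concentration give the following three bounds outside an event of conditional probability $e^{-c_0T}$, uniformly in $\delta$:
$$|Px_\perp|^2\le r^2\theta^2+rt+\eta,\qquad |\hat y_{>N_1}|^2\ge\frac{\epsilon_0}2\Big(1-\frac t\rho\Big),\qquad \frac{\chi^2_{T-N_1+1}}T\ge1-t-\eta.$$
For the middle bound, project $\hat y$ onto the vectors that are supported on the last $N-N_1$ coordinates and are orthogonal to $\delta$.

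As $\eta$ and $n_u$ tend to zero, the resulting upper bound on $\hat r_1$ tends to the left side of (A30). So $\hat r_1<t_0$ once $\eta$ is small and $u$ is sufficiently negative. The shortfall rate of the rule is then at least $\Lambda+\min\{1,c_0\}$. ∎
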